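\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}

\title{Prescriptive PCA with Guarantees: Tight Bounds and Near-Optimal Projections for Two-stage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose a few linear factors of the random right-hand side of a two-stage stochastic linear program so that the expected recourse cost is preserved under every distribution with a given mean and covariance. He and Mak stated a completely positive formula for the worst-case error of one given projection. We show that one of its two programs is unbounded, repair it, and then optimize over projections. A single conic program bounds the error of all rank-$k$ projections from below, and a solution of its dual yields a projection. For centered data, $2k$ factors chosen in this way are at least as accurate as the best rank-$k$ projection, and $r$ factors with $k<r<2k$ lose a factor of at most $r/(2\sqrt{k(r-k)})$. This trade-off is asymptotically optimal among algorithms that make subexponentially many optimization queries to the dual polytope. For an arbitrary mean, the guarantees hold up to a factor of $8$, and $O(k/\epsilon^2)$ factors with a quadratic recourse model come within $1+\epsilon$ of every $k$-factor model. For simple recourse and transshipment, we obtain semidefinite programs of polynomial size with proven approximation ratios.
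\end{abstract}

\section{Introduction}

A planner who faces uncertain demand at many locations often compresses it into a few factors before solving a stochastic program. The value of such a compression depends on how well it preserves costs. Principal component analysis (PCA) preserves variance, and may discard the directions to which the recourse problem is most sensitive. He and Mak \cite{HM} introduced \emph{prescriptive} PCA to address this mismatch. They name three gaps in their method: it relies on a subadditivity bound, on a semidefinite relaxation, and on a local search. Their main theorem concerns the exact worst-case error of a \emph{given} projection. It does not say how to find a good projection, or how small the error of the best one can be.

This paper answers both questions in the same setting: linear recourse with a random right-hand side whose mean and covariance are known. The error turns out to be governed, from above and from below, by the covariance of the optimal dual prices. The attainable covariances are described by a convex set, and this makes global optimization over projections possible at a small, exactly quantified cost in rank.

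We make four contributions. First, we show that Theorem~1 of \cite{HM} returns $+\infty$ whenever the recourse cost is not identically zero, and we correct it for all affine reconstructions. Second, our main result (Theorem~\ref{thm:main}) passes from one projection to all of them. One convex problem gives a lower bound for every $k$-factor model and a $2k$-factor projection that meets it, with no loss for centered data and centered models, and within a factor of $8$ in general. Third, we remove this constant by using $O(k/\epsilon^2)$ factors (Theorem~\ref{thm:model}), and we prove that the trade-off between rank and error in Theorem~\ref{thm:main} is optimal in an oracle model (Theorem~\ref{thm:oracle}). Fourth, for the application models of \cite{HM}, we make the guarantees uniform over first-stage decisions and obtain them by semidefinite programming.

\subsection{Related Literature}

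Three lines of research are relevant.

\emph{Moment Bounds and Conic Programming.}
Completely positive formulations of moment problems were developed in \cite{NTZ,NT}, following Burer \cite{Burer}. Lemma~\ref{lem:moment} is their decomposition argument, which \cite{HM} also uses. Worst-case expected recourse with a random right-hand side is NP-hard to compute \cite{BDNT}. Our exact programs, like those in \cite{HM}, are therefore convex but are not claimed to be tractable in general.

\emph{Decision-Aware Dimensionality Reduction.}
The closest work is \cite{HM}. Cheramin et al.\ \cite{Cheramin} bound the loss from using PCA in a moment-based robust program. Jiang et al.\ \cite{Jiang} optimize the subspace through nonconvex semidefinite programs, and we adopt their device of projecting in whitened coordinates. These two papers compare worst-case optimal values, whereas here the full and reduced costs must agree under each distribution. Active subspaces \cite{CDW,Zahm} use the second moment of the gradient to bound a mean squared error under a known distribution. Our dual-price bound is a distribution-free, two-sided counterpart. You et al.\ \cite{You} use decision gradients to learn local subspaces for scenario generation. We know of no earlier guarantee for the error of \cite{HM} relative to the best projection of a given rank.

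\emph{Convex Geometry and Optimal Recovery.}
For centered data, our bound is the functional $\Gamma_2$ of Nikolov and Tang \cite{NikolovTang} applied to a projection of the dual polytope. Their duality between covariances and enclosing ellipsoids corresponds to zero mean and $k=0$ in ours. Relaxing projectors to their convex hull is standard for outer radii and Kolmogorov widths \cite{VVYZ,Neykov} and for fair PCA \cite{Fair}. Theorem~\ref{thm:model} uses the modulus-of-continuity principle of optimal recovery \cite{Donoho}, together with an idea from coresets \cite{SW}: choose a subspace that no $k$ further directions improve much. Our oracle lower bound hides a body behind the Euclidean ball, as is done for radii in \cite{Brieden}.

\section{Dimensionality Reduction with Worst-Case Guarantees}

The stochastic program is
\begin{equation}\label{eq:sp}
\min_{x\in X}\; c^\top x+\E[h(\tilde z-D^\top x)],\qquad h(z)=\min\{b^\top y: Ay\ge z\},
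\end{equation}
with $A\in\R^{n\times m}$. As in \cite{HM}, $h$ is finite everywhere. Hence $h(z)=\max_{w\in P}w^\top z$, where $P=\{w\ge0:A^\top w=b\}$ is a nonempty polytope. Until Section~\ref{sec:case}, the term $D^\top x$ is absorbed in the mean $\mu$ of $\tilde z$.

Write the covariance of $\tilde z$ as $\Sigma=SS^\top$, where $S\in\R^{n\times d}$ has rank $d$. Then $\tilde z=\mu+S\xi$, where $\xi$ has mean $0$ and covariance $I$. Put
\[
f(\xi)=h(\mu+S\xi).
\]
A \emph{projector} is a symmetric idempotent $d\times d$ matrix. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, and $\|\cdot\|_*$ is the nuclear norm.

A \emph{$k$-factor model} is any function $g:\R^d\to\R$ with $g=g\circ\Pi$ for a projector $\Pi$ of rank at most $k$. It is \emph{centered} if $g(0)=f(0)$. Let $\cD$ be the class of finitely supported random vectors with $\E\xi=0$ and $\E\xi\xi^\top\preceq I$. The error of $g$ is
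\[
Z(g)=\sup_{\xi\in\cD}\bigl|\E[g(\xi)-f(\xi)]\bigr|.
\]

For Lipschitz $g$, this equals the supremum over all distributions with mean $0$ and covariance exactly $I$. In one direction, conditional expectations of such a vector on finite partitions lie in $\cD$ and approximate it in $L^1$. In the other, add to $\xi\in\cD$ an independent vector that is centered Gaussian with covariance $(I-\E\xi\xi^\top)/\epsilon^2$ with probability $\epsilon^2$, and zero otherwise. This restores the covariance and moves $\xi$ by at most $\epsilon\sqrt d$ in $L^1$. In particular, the quantity studied in \cite{HM},
\[
Z_P(V)=\sup_{\tilde z\sim(\mu,\Sigma)}\bigl|\E[h(VV^\top\tilde z)-h(\tilde z)]\bigr|,\qquad V\in\R^{n\times k},
\]
is the error of the $k$-factor model $h(VV^\top(\mu+S\xi))$. The projections that we construct are $\hat z=\mu+S\Pi\xi$, with model $f\circ\Pi$. They are orthogonal in whitened coordinates and generally oblique in the original ones.

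\subsection{The Limitation of the Existing Bound}

Theorem~1 of \cite{HM} asserts that $Z_P(V)=\max\{Z_C^+,Z_C^-\}$. The two programs share a feasible set, which contains the moment matrix of every finitely supported $(1,\tilde z,w,y,s)$ with the given moments of $\tilde z$, $w\in P$ and $s=Ay-\tilde z\ge0$. (The block called $\Sigma$ there must be read as the second moment, as in its proof.) At such a matrix the objectives are $\pm\E[w^\top VV^\top\tilde z-b^\top y]$.

\begin{proposition}\label{prop:infinite}
If $b\ne0$, then $Z_C^-=+\infty$, although $Z_P(V)$ is finite.
\end{proposition}
\begin{proof}
Choose $y_0$ with $Ay_0\ge\mathbf 1$ and fix $w\in P$. Since $w\neq0$, we have $b^\top y_0=w^\top Ay_0>0$. Take a finitely supported $\tilde z$ with the given moments. Then $y=ty_0$ is feasible for all large $t$, and the objective of $Z_C^-$ tends to infinity with $t$. On the other hand, $Z_P(V)$ is finite because $h$ is Lipschitz.
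\end{proof}

The repair is to exchange the roles of the two recourse problems when the sign changes. Let $\mathcal K$ be the cone of finite sums of matrices $uu^\top$ with
\[
u=(t,\xi,y,w,s)\in\R_+\times\R^d\times\R^m\times\R^n_+\times\R^n_+,
\]
and index blocks by these letters. Let $\cM(\mu,S)$ be the set of $M\in\mathcal K$ such that $M_{tt}=1$, $M_{\xi t}=0$, $M_{\xi\xi}\preceq I$, and every column $(t,\xi,y,w,s)$ of $M$ satisfies
\begin{equation}\label{eq:linear}
A^\top w=tb,\qquad Ay-s=t\mu+S\xi.
\end{equation}

\begin{lemma}\label{lem:moment}
If $(\xi,y,w,s)$ is finitely supported, $\xi\in\cD$, $w\in P$ and $s=Ay-\mu-S\xi\ge0$, then the moment matrix of $(1,\xi,y,w,s)$ lies in $\cM(\mu,S)$. Conversely, each $M\in\cM(\mu,S)$ agrees with such a moment matrix in the block rows $t$ and $w$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, write $M=\sum_lu_lu_l^\top$. Each $u_l$ lies in the range of $M$, so it satisfies \eqref{eq:linear}. If $t_l=0$, then $w_l=0$ because $P$ is bounded. Deleting these terms leaves the rows $t$ and $w$ unchanged and can only decrease $M_{\xi\xi}$. Give probability $t_l^2$ to each remaining $u_l/t_l$.
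\end{proof}

\begin{proposition}\label{prop:repair}
For $g(\xi)=h(\mu'+S'\xi)$, we have $Z(g)=\max\{Z^+,Z^-\}$, where
\begin{align*}
Z^+&=\sup\bigl\{\mu'^\top M_{wt}+\langle S',M_{w\xi}\rangle-b^\top M_{yt}:M\in\cM(\mu,S)\bigr\},\\
Z^-&=\sup\bigl\{\mu^\top M_{wt}+\langle S,M_{w\xi}\rangle-b^\top M_{yt}:M\in\cM(\mu',S')\bigr\}.
\end{align*}
\end{proposition}
\begin{proof}
At each $\xi$, the difference $g(\xi)-f(\xi)$ is the maximum of $w^\top(\mu'+S'\xi)-b^\top y$ over $w\in P$ and $Ay\ge\mu+S\xi$. The expectation of this expression involves only the rows $t$ and $w$. Lemma~\ref{lem:moment} gives $\sup_{\cD}\E[g-f]=Z^+$, and exchanging $f$ and $g$ gives $Z^-$.
\end{proof}

The choice $(\mu',S')=(VV^\top\mu,VV^\top S)$ evaluates $Z_P(V)$. The projection now appears in the constraints, so this formula is poorly suited to choosing it. We next obtain a bound whose feasible set is the same for all projections.

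\subsection{Dual-Price Bound}

Call a finitely supported $(\xi,w)$ an \emph{optimal pair} if $\xi\in\cD$, $w\in P$ and $w^\top(\mu+S\xi)=f(\xi)$ almost surely. Define
\[
\cC_\mu=\{C:0\preceq C\preceq\Cov(S^\top w)\text{ for some optimal pair }(\xi,w)\},
\]
and, for a projector $Q$,
\[
\Phi_\mu(Q)=\sup_{C\in\cC_\mu}\tr\bigl((QCQ)^{1/2}\bigr)=\sup_{C\in\cC_\mu}\|QC^{1/2}\|_*.
\]
The set $\cC_\mu$ is bounded. It is convex, because a mixture of optimal pairs is an optimal pair whose covariance dominates the average of the covariances. If $\mu=0$, every finitely supported $w\in P$ forms an optimal pair with $\xi=0$. Hence $\cC_\mu\subseteq\cC_0$ for all $\mu$.

We use a classical fact (see \cite{OP}). If a finitely supported $u$ has covariance $C$, then
\begin{equation}\label{eq:coupling}
\max\{\E[u^\top\eta]:\eta\in\cD\text{ jointly distributed with }u\}=\tr C^{1/2}.
\end{equation}
The upper bound is the Cauchy--Schwarz inequality in each coordinate of an eigenbasis of $C$. It is attained by $\eta=(C^{1/2})^\dagger(u-\E u)$.

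\begin{proposition}\label{prop:sandwich}
Let $\Pi$ be a projector and $Q=I-\Pi$. Every $g$ with $g=g\circ\Pi$ satisfies
\[
Z(f\circ\Pi)\le\Phi_\mu(Q)\le\kappa(g)\,Z(g),\qquad
\kappa(g)=\begin{cases}
1&\text{if $g$ is centered and $\mu=0$},\\
2+2\sqrt2&\text{if $g$ is centered and $\mu\ne0$},\\
8&\text{otherwise}.
\end{cases}
\]
\end{proposition}
\begin{proof}
Extend $\xi\in\cD$ to an optimal pair. Then $f(\xi)-f(\Pi\xi)\le w^\top SQ\xi$, and the expectation of the right side is at most $\Phi_\mu(Q)$ by \eqref{eq:coupling}. For the other sign, the reflection $\xi'=\Pi\xi-Q\xi$ lies in $\cD$, and convexity gives $f(\Pi\xi)-f(\xi)\le f(\xi')-f(\Pi\xi')$. This proves the first inequality.

For the second, take an optimal pair, and put $C=\Cov(S^\top w)$ and $\gamma=\tr((QCQ)^{1/2})$. It suffices to bound $\gamma$. By \eqref{eq:coupling}, some function $\eta\in\cD$ of $w$ has $\E[w^\top SQ\eta]=\gamma$. Let $\Delta=f-g$.

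If $\mu=0$ and $g$ is centered, then $\Delta(Q\eta)=h(SQ\eta)\ge w^\top SQ\eta$. Thus $\gamma\le Z(g)$.

In the other cases, put $\zeta=\xi+tQ\eta$ with $t>0$. Since $g(\zeta)=g(\xi)$ and $w$ is optimal at $\xi$,
\[
\E\Delta(\zeta)-\E\Delta(\xi)\ge t\gamma.
\]
The vector $\zeta$ has mean zero and second moment at most $(1+t)^2I$. Let $\chi$ be an independent Bernoulli variable with mean $p=(1+t)^{-2}$. Then $\chi\zeta,\chi\xi\in\cD$, so
\[
pt\gamma\le\E\Delta(\chi\zeta)-\E\Delta(\chi\xi)\le2Z(g).
\]
Taking $t=1$ gives $\gamma\le8Z(g)$. If $\Delta(0)=0$, then $p\,\E\Delta(\zeta)=\E\Delta(\chi\zeta)\le Z(g)$ and $-\E\Delta(\xi)\le Z(g)$. Hence $t\gamma\le((1+t)^2+1)Z(g)$, and we take $t=\sqrt2$.
\end{proof}

\subsection{Optimized Distributionally Robust Bound}

Fix $1\le k\le r<d$. Consider the conic program
\begin{equation}\label{eq:primal}
\begin{array}{rl}
L_k(\mu)=\sup&\tr Y-k\tau\\
\text{s.t.}&M\in\cM(\mu,S),\quad\tr M_{ws}=0,\quad Y=Y^\top\preceq\tau I,\\[3pt]
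&\begin{pmatrix}1&0&M_{tw}S\\0&I&Y\\S^\top M_{wt}&Y&S^\top M_{ww}S\end{pmatrix}\succeq0.
\end{array}
\end{equation}
With $\sigma_\mu(N)=\sup_{C\in\cC_\mu}\langle N,C\rangle$, we pair it with the convex program
\begin{equation}\label{eq:dual}
\begin{array}{rl}
\inf&\frac12\tr\bigl((I-W)N^{-1}(I-W)\bigr)+\frac12\sigma_\mu(N)\\[2pt]
\text{s.t.}&0\preceq W\preceq I,\quad\tr W=k,\quad N\succ0.
\end{array}
\end{equation}
Although $W$ is the relaxed projector, Algorithm~\ref{alg} reads the factors from $N$.

\begin{algorithm}[ht]
\caption{Dual-Price PCA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$, $\mu$, $S$, benchmark rank $k$ and output rank $r$
\STATE 1. Find a feasible point $(W,N)$ of \eqref{eq:dual} with near-optimal value $v$.
\STATE 2. Let $\Pi_r$ project onto eigenvectors of the $r$ \emph{smallest} eigenvalues of $N$.
\STATE \textbf{Output:} $\hat z=\mu+S\Pi_r\xi$
\end{algorithmic}
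\end{algorithm}

The infimum in \eqref{eq:dual} need not be attained. We write $\Pi_r^\star$ for any limit point of the outputs along a minimizing sequence. Define
\[
\alpha_{k,r}=\begin{cases}
\sqrt{k+1}&\text{if }r=k,\\[2pt]
\dfrac{r}{2\sqrt{k(r-k)}}&\text{if }k<r<2k,\\[8pt]
1&\text{if }r\ge2k.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every mean $\mu$, the following hold.
\begin{enumerate}
\item[(a)] Programs \eqref{eq:primal} and \eqref{eq:dual} have the same value, namely
\[
L_k(\mu)=\sup_{C\in\cC_\mu}\sum_{i>k}\sqrt{\lambda_i(C)}.
\]
\item[(b)] Algorithm~\ref{alg} satisfies $Z(f\circ\Pi_r)\le\Phi_\mu(I-\Pi_r)\le\alpha_{k,r}\,v$. Moreover, for every $k$-factor model $g$,
\begin{equation}\label{eq:main}
Z(f\circ\Pi_r^\star)\le\alpha_{k,r}\,L_k(\mu)\le\alpha_{k,r}\,\kappa(g)\,Z(g).
\end{equation}
\item[(c)] Suppose that a maximizer $C^\star$ in (a), taken in the closure of $\cC_\mu$, has $\lambda_k(C^\star)>\lambda_{k+1}(C^\star)$. Then the projector $\Pi$ onto its top $k$ eigenvectors has $\Phi_\mu(I-\Pi)=L_k(\mu)$. If also $\mu=0$, then $f\circ\Pi$ is a globally optimal centered $k$-factor model.
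\end{enumerate}
\end{theorem}

In the notation of \cite{HM}, for $2k<d$,
\[
Z(f\circ\Pi^\star_{2k})\le\inf_{V\in\R^{n\times k}}Z_P(V)\quad\text{if }\mu=0,
\qquad
Z(f\circ\Pi^\star_{2k})\le8\inf_{V\in\R^{n\times k}}Z_P(V)\quad\text{for all }\mu.
\]
Using $3k/2$ factors instead of $2k$ costs a further factor of less than $1.07$. None of these ratios depends on $n$, $\Sigma$ or the recourse problem.

\subsection{Tight Bound for Given Factors}

The constant $\kappa$ can be removed by using more factors and using them optimally. For a projector $\Pi$, let
\[
\Omega(\Pi)=\sup\{\E[f(\xi)-f(\xi')]:\xi,\xi'\in\cD,\ \Pi\xi=\Pi\xi'\text{ almost surely}\}.
\]
This is again a completely positive program. The proof of Proposition~\ref{prop:repair} applies with $(\xi,\xi')$ in place of $\xi$, with the moment constraints imposed on each of the two blocks, and with $\Pi\xi=\Pi\xi'$ added to \eqref{eq:linear}.

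\begin{theorem}\label{thm:model}
For every mean $\mu$, the following hold.
\begin{enumerate}
\item[(a)] The least error of a model with $g=g\circ\Pi$ is exactly $\Omega(\Pi)/2$. It is attained by
\[
g_\Pi(\xi)=\tfrac12\Omega(\Pi)+\inf_{y,\xi'}\{b^\top y+q'(\xi'):Ay\ge\mu+S\xi',\ \Pi\xi'=\Pi\xi\},
\]
where $q'$ is a convex quadratic formed from the multipliers of the moment constraints on $\xi'$.
\item[(b)] If $\epsilon>0$ and $r\ge(2+64/\epsilon^2)k$, then $Z(g_{\Pi_r^\star})\le(1+\epsilon)Z(g)$ for every $k$-factor model $g$.
\end{enumerate}
\end{theorem}

The model $g_\Pi$ need not be Lipschitz. The proof shows that its error bound nevertheless holds under every distribution with the given mean and covariance.

\subsection{Optimality of the Trade-off}

Let $\mu=0$, so that $f$ is the support function of the polytope $K=S^\top P$. For $N\succeq0$,
\begin{equation}\label{eq:sigma0}
\sigma_0(N)=\min_{\bar u}\ \max_{u\text{ vertex of }K}(u-\bar u)^\top N(u-\bar u),
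\end{equation}
and some $\bar u\in K$ attains the minimum. Indeed, $\langle N,\Cov(u)\rangle=\min_{\bar u}\E[(u-\bar u)^\top N(u-\bar u)]$, which gives ``$\le$''. The minimax theorem, applied to distributions on the vertices and to $\bar u\in K$, gives ``$\ge$''.

Suppose that an algorithm knows $d$, $k$ and $r$, and accesses $K$ only by \emph{queries}. A query submits any function on $\R^d$ and receives the vertex of $K$ at which it is largest, with ties broken lexicographically. One query solves a dual recourse problem, or even a convex maximization problem over $K$.

\begin{theorem}\label{thm:oracle}
Consider instances with $\mu=0$ in which $K$ has diameter at most $2$, and let $0<\epsilon,\delta<1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} can be run with $v\le L_k(0)+\epsilon$ using $O(d^2\log(d/\epsilon))$ queries.
\item[(b)] Suppose that a randomized algorithm makes at most $T$ queries and returns a centered $r$-factor model $g$. Then on some instance, with probability at least $1-(T+d)e^{-\delta^2(d-k)/12}$, we have $Z(g)>0$ and
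\[
Z(g)\ge\frac{1-\delta}{\sqrt{1+\delta}}\cdot\frac{\sqrt{d(d-r)}}{d-k}\cdot\min_{\operatorname{rank}\Pi=k}Z(f\circ\Pi).
\]
\end{enumerate}
\end{theorem}

Let $k\to\infty$ with $r/k$ fixed in $(1,2)$, and take $d=\lceil kr/(2k-r)\rceil$. Then $\sqrt{d(d-r)}/(d-k)$ tends to $\alpha_{k,r}$, and $d-k$ grows linearly in $k$. Improving $\alpha_{k,r}$ by any constant factor therefore takes exponentially many queries in $k$. In particular, $2$ is the smallest rank multiplier with which polynomially many queries can match the rank-$k$ optimum to arbitrary accuracy.

\section{Case Study: Inventory Allocation and Vehicle Pre-Allocation}\label{sec:case}

In applications, the projection is fixed before the first-stage decision is known, and it has to be computed by a tractable program. We treat these two requirements in turn.

\subsection{Uniformity over First-Stage Decisions}

A \emph{reconstruction from $\Pi$} is any map $R:\R^d\to\R^n$ with $R=R\circ\Pi$ and $R(0)=\mu$. Examples are $R_\Pi(\xi)=\mu+S\Pi\xi$ and, for a suitable $\Pi$, the centered projection $\mu+VV^\top S\xi$. Let
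\[
Z_X(R)=\sup_{x\in X}\ \sup_{\xi\in\cD}\bigl|\E[h(R(\xi)-D^\top x)-h(\mu+S\xi-D^\top x)]\bigr|.
\]
A first-stage decision that is optimal with $R_\Pi(\xi)$ in place of $\tilde z$ is within $2Z_X(R_\Pi)$ of optimal in \eqref{eq:sp}.

We say that \emph{mean demand can be met} if $\mu=D^\top x$ for some $x\in X$. This holds in both applications of \cite{HM}, where any source can serve any location and total supply is at least total mean demand.

\begin{corollary}\label{cor:uniform}
If mean demand can be met, then every reconstruction $R$ from $\Pi$ satisfies
\[
Z_X(R)\ge Z_X(R_\Pi)=\Phi_0(I-\Pi)=\sup_{\xi\in\cD}\E[h(S(I-\Pi)\xi)].
\]
If $\operatorname{rank}\Pi\le k$ and Algorithm~\ref{alg} is run with mean zero, then
\[
Z_X(R_{\Pi_r^\star})\le\alpha_{k,r}L_k(0)\le\alpha_{k,r}Z_X(R).
\]
\end{corollary}
\begin{proof}
Proposition~\ref{prop:sandwich} at the mean $\mu-D^\top x$, together with $\cC_{\mu-D^\top x}\subseteq\cC_0$, gives $Z_X(R_\Pi)\le\Phi_0(I-\Pi)$. At a decision with $D^\top x=\mu$, the model $h(R(\xi)-\mu)$ is centered and the mean is zero. The same proposition then gives $Z_X(R)\ge\Phi_0(I-\Pi)$. The last equality is \eqref{eq:coupling}, maximized over all distributions of $w$ on $P$. The second claim follows from Theorem~\ref{thm:main}(b).
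\end{proof}

The last expression in the first display is the worst-case value of the subadditivity bound in Proposition~2 of \cite{HM}. For the reconstructions $R_\Pi$, which are the best ones, that bound thus loses nothing.

\subsection{Semidefinite Formulations}

The only hard term in \eqref{eq:dual} at mean zero is $\sigma_0$. Replacing it by a semidefinite representable upper bound $\hat\sigma$ gives
\begin{equation}\label{eq:sdp}
\inf\left\{\tfrac12\tr\Theta+\tfrac12\hat\sigma(N):
\begin{pmatrix}\Theta&I-W\\I-W&N\end{pmatrix}\succeq0,\ 0\preceq W\preceq I,\ \tr W=k,\ N\succ0\right\}.
\end{equation}

In the transshipment model with $\ell$ locations, let $p_i>0$ be the shortage penalties and $\bar c_{ij}>0$ the transshipment costs. Choose $\theta\ge1$ with $\bar c_{ij}\le\theta\bar c_{ji}$ for all $i\ne j$; symmetric costs give $\theta=1$. Sign constraints on $y$ correspond to zero rows of $S$. If $S_0$ consists of the $\ell$ demand rows, then $K=S_0^\top P_0$, where
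\[
P_0=\{w\in\R^\ell:0\le w_i\le p_i,\ w_j-w_i\le\bar c_{ij}\}.
\]

\begin{proposition}\label{prop:sdp}
In each case below, there is a choice of $\hat\sigma$ for which \eqref{eq:sdp} is a semidefinite program of polynomial size with value between $L_k(0)$ and $\rho L_k(0)$:
\begin{enumerate}
\item[(i)] the vertices of $K$ are listed, and $\rho=1$;
\item[(ii)] $K=u_0+B[-1,1]^\ell$, as in simple recourse, and $\rho=\sqrt{\pi/2}$;
\item[(iii)] the transshipment model, and $\rho=\theta\sqrt{8\ln(\ell^2+\ell)}$.
\end{enumerate}
Step~2 of Algorithm~\ref{alg}, applied to a feasible point of value $\hat v$, gives $Z_X(R_{\Pi_r})\le\alpha_{k,r}\hat v$.
\end{proposition}

When mean demand can be met, one semidefinite program and one eigendecomposition therefore give $2k$ factors whose uniform error is, up to solver accuracy, at most $\rho$ times that of any reconstruction from $k$ factors.

\section{Conclusion}

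We corrected the exact error formula of \cite{HM} and extended it from the evaluation of one projection to optimization over all of them. When mean demand can be met, each of the three gaps named in \cite{HM} now has an answer. Subadditivity loses nothing for the best reconstruction. A semidefinite relaxation loses at most the factor $\rho$ in the cases of Proposition~\ref{prop:sdp}. Local search can be replaced by one convex program at the price $\alpha_{k,r}$.

Several questions remain. We do not know the best ratio attainable with $2k$ factors at a nonzero mean. Theorem~\ref{thm:oracle} concerns oracle access, and does not exclude better algorithms that exploit an explicit description of $P$. Finally, our guarantees are for the worst case, and we have not tested the method on data.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Write $G=I-W$, $F=\tr(GN^{-1}G)$ and $\psi(C)=\sum_{i>k}\sqrt{\lambda_i(C)}$. Let $\overline{\cC}$ be the closure of $\cC_\mu$. The first two lemmas prove part (a).

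\begin{lemma}
$L_k(\mu)=\sup_{C\in\cC_\mu}\psi(C)$.
\end{lemma}
\begin{proof}
For the random vectors in Lemma~\ref{lem:moment},
\[
\tr M_{ws}=\E[w^\top s]=\E[b^\top y-w^\top(\mu+S\xi)].
\]
This vanishes exactly when $y$ and $w$ are almost surely optimal. So, as $M$ ranges over $\cM(\mu,S)$ with $\tr M_{ws}=0$, the matrix $C=S^\top(M_{ww}-M_{wt}M_{tw})S$ ranges over the covariances of $S^\top w$ for optimal pairs.

By a Schur complement, the last constraint of \eqref{eq:primal} says that $Y^2\preceq C$. Operator monotonicity of the square root gives $Y\preceq(Y^2)^{1/2}\preceq C^{1/2}$. Hence
\[
\tr Y-k\tau\le\sum_{i>k}\lambda_i(Y)\le\psi(C).
\]
Equality holds when $\tau=\sqrt{\lambda_k(C)}$ and $Y$ is $C^{1/2}$ with its eigenvalues truncated at $\tau$. Since $\psi$ is monotone, the lemma follows.
\end{proof}

\begin{lemma}
The value of \eqref{eq:dual} is $\max_{C\in\overline{\cC}}\psi(C)$.
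\end{lemma}
\begin{proof}
For feasible $(W,N)$ and $C\succeq0$, the H\"older and Ky Fan inequalities give
\begin{equation}\label{eq:holder}
\tfrac12\bigl(F+\langle N,C\rangle\bigr)\ge\|GN^{-1/2}\|_F\|N^{1/2}C^{1/2}\|_F\ge\|GC^{1/2}\|_*\ge\tr(GC^{1/2})\ge\psi(C).
\end{equation}
Conversely, let $W$ project onto the top $k$ eigenvectors of $C$, and let $N=\epsilon W+G(C^{1/2}+\epsilon I)^{-1}G$. Then $F\le\psi(C)+d\epsilon$ and $\langle N,C\rangle\le\psi(C)+\epsilon\tr C$. So the infimum of the left side of \eqref{eq:holder} over $(W,N)$ is $\psi(C)$. That side is continuous, jointly convex in $(W,N)$ and affine in $C$, and $\overline{\cC}$ is compact and convex. Sion's minimax theorem \cite{Sion} lets us exchange the infimum with the maximum over $\overline{\cC}$.
\end{proof}

The next lemma is the rounding step.

\begin{lemma}\label{lem:round}
Let $(W,N)$ be feasible in \eqref{eq:dual} with value $v$, and let $Q=I-\Pi_r$. Then
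\[
\Phi_\mu(Q)\le\alpha_{k,r}\,v
\qquad\text{and}\qquad
\frac{(r-k)^2}{r}\sup_{C\in\cC_\mu}\tr(QC)\le v^2.
\]
The same inequalities hold for $Q=I-\Pi_r^\star$ with $v=L_k(\mu)$.
\end{lemma}
\begin{proof}
Work in the eigenbasis of $N$ used by the algorithm. Thus $N^{-1}=\Diag(a)$ with $a_1\ge\dots\ge a_d>0$, and $Q$ projects onto the coordinates $i>r$. Put $a_{d+1}=0$.

For $j>k$ we have $\sum_{i\le j}G_{ii}\ge j-k$, and hence $\sum_{i\le j}G_{ii}^2\ge(j-k)^2/j$. Summation by parts gives
\begin{equation}\label{eq:abel}
F\ge\sum_ia_iG_{ii}^2\ge\sum_{j=k+1}^d(a_j-a_{j+1})\frac{(j-k)^2}{j}.
\end{equation}

We claim that $j-r\le\alpha_{k,r}^2(j-k)^2/j$ for every integer $j>r$. For $r=k$, this says $j/(j-k)\le k+1$. For $r\ge2k$, it follows from $j(j-2k)\le(j-k)^2$. For $k<r<2k$, it follows from the identity
\[
r^2(j-k)^2-4k(r-k)\,j(j-r)=\bigl((2k-r)j-kr\bigr)^2.
\]
Together with \eqref{eq:abel}, the claim gives
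\[
\sum_{i>r}a_i=\sum_{j>r}(a_j-a_{j+1})(j-r)\le\alpha_{k,r}^2F.
\]

Let $C\in\cC_\mu$. Then $F\langle N,C\rangle\le v^2$ by the inequality of arithmetic and geometric means. Every $H\succeq0$ satisfies $(H^{1/2})_{ii}\le\sqrt{H_{ii}}$, so
\[
\tr\bigl((QCQ)^{1/2}\bigr)\le\sum_{i>r}\sqrt{C_{ii}}
\le\Bigl(\sum_{i>r}a_i\Bigr)^{1/2}\Bigl(\sum_{i>r}\frac{C_{ii}}{a_i}\Bigr)^{1/2}
\le\alpha_{k,r}\sqrt{F\langle N,C\rangle}\le\alpha_{k,r}v.
\]

For the second inequality, note that $(j-k)^2/j$ increases in $j\ge k$. So \eqref{eq:abel} gives $F\ge a_{r+1}(r-k)^2/r$. Combine this with $\tr(QC)\le a_{r+1}\langle N,C\rangle$.

Both left sides are continuous in $Q$ because $\cC_\mu$ is bounded. This gives the last statement.
\end{proof}

For part (b), the upper bounds follow from Lemma~\ref{lem:round} and Proposition~\ref{prop:sandwich}. Now let $g=g\circ\Pi$ with $\operatorname{rank}\Pi\le k$, and put $Q=I-\Pi$. Cauchy interlacing gives $\lambda_i(QCQ)\ge\lambda_{i+k}(C)$ for $i\le d-k$. Therefore
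\begin{equation}\label{eq:lower}
L_k(\mu)\le\Phi_\mu(Q)\le\kappa(g)Z(g).
\end{equation}

For part (c), let $W^\star$ be a limit point of $W$ along a minimizing sequence of \eqref{eq:dual}. By \eqref{eq:holder},
\[
\|(I-W^\star)C^{1/2}\|_*\le L_k(\mu)\qquad\text{for all }C\in\overline{\cC}.
\]
At $C=C^\star$, this implies $\tr(W^\star(C^\star)^{1/2})\ge\sum_{i\le k}\sqrt{\lambda_i(C^\star)}$. In an eigenbasis of $C^\star$, the eigenvalue gap forces $W^\star_{ii}=1$ for $i\le k$ and $W^\star_{ii}=0$ for $i>k$. Since $0\preceq W^\star\preceq I$, we get $W^\star=\Pi$. Thus $\Phi_\mu(I-\Pi)\le L_k(\mu)$, and \eqref{eq:lower} together with Proposition~\ref{prop:sandwich} gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:model}}

(a) Write $\Omega=\Omega(\Pi)$. If $g=g\circ\Pi$ and $\Pi\xi=\Pi\xi'$, then $f(\xi)-f(\xi')=(f-g)(\xi)-(f-g)(\xi')$. Hence $\Omega\le2Z(g)$.

Let $\mathcal E=\{(\xi,\xi')\in\R^{2d}:\Pi\xi=\Pi\xi'\}$. For $p\in\mathcal E$ and symmetric $H,H'$, let $\omega(p,H,H')$ be the supremum of $\E[f(\xi)-f(\xi')]$ over finitely supported distributions on $\mathcal E$ with mean $p$, $\E\xi\xi^\top\preceq H$ and $\E\xi'\xi'^\top\preceq H'$. This function is concave by mixing, and it is never $+\infty$ because $f$ is Lipschitz. It is finite near $(0,I,I)$, where the point mass at $p$ is admissible. It therefore has a supergradient $((\beta,\beta'),\Lambda,\Lambda')$ at $(0,I,I)$. Since $\omega$ is nondecreasing in $H$ and $H'$, we have $\Lambda,\Lambda'\succeq0$.

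Put
\[
q(\xi)=\beta^\top\xi+\xi^\top\Lambda\xi-\tr\Lambda,\qquad
q'(\xi)=\beta'^\top\xi+\xi^\top\Lambda'\xi-\tr\Lambda'.
\]
The supergradient inequality at the moments of a point mass gives
\[
f(\xi)-f(\xi')\le\Omega+q(\xi)+q'(\xi')\qquad\text{for all }(\xi,\xi')\in\mathcal E.
\]
By definition, $g_\Pi(\xi)=\Omega/2+\inf\{f(\xi')+q'(\xi'):\Pi\xi'=\Pi\xi\}$. The last display bounds this infimum from below, and the choice $\xi'=\xi$ bounds it from above:
\[
-\Omega/2-q(\xi)\le g_\Pi(\xi)-f(\xi)\le\Omega/2+q'(\xi).
\]
Both quadratics have nonpositive expectation under every distribution with mean zero and covariance at most $I$. Hence $Z(g_\Pi)\le\Omega/2$.

(b) Let $g=g\circ\Pi'$ with $\operatorname{rank}\Pi'\le k$, and write $\Pi=\Pi_r^\star$. Let $\Pi_0$ be the projector, orthogonal to $\Pi$, such that $\Pi+\Pi_0$ projects onto the sum of the ranges of $\Pi$ and $\Pi'$. It has rank at most $k$, and $\Pi_0\preceq I-\Pi$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:round} and \eqref{eq:lower},
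\[
\Phi_\mu(\Pi_0)\le\sup_{C\in\cC_\mu}\sqrt{k\tr(\Pi_0C)}\le\frac{\sqrt{kr}}{r-k}L_k(\mu)\le\frac{8\sqrt{kr}}{r-k}Z(g)\le\epsilon Z(g).
\]
The last step uses $(r-k)^2/(kr)\ge r/k-2\ge64/\epsilon^2$.

Take $\xi,\xi'\in\cD$ with $\Pi\xi=\Pi\xi'$, and put $\zeta=(I-\Pi_0)\xi$ and $\zeta'=(I-\Pi_0)\xi'$. These lie in $\cD$ and satisfy $(\Pi+\Pi_0)(\zeta-\zeta')=0$. Thus $g(\zeta)=g(\zeta')$, and $\E[f(\zeta)-f(\zeta')]\le2Z(g)$. By Proposition~\ref{prop:sandwich}, replacing $\zeta$ by $\xi$, or $\zeta'$ by $\xi'$, changes the expectation of $f$ by at most $\Phi_\mu(\Pi_0)$. Hence $\Omega(\Pi)\le2(1+\epsilon)Z(g)$, and part (a) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

(a) Translating $K$ does not change \eqref{eq:dual}, so after one query we may assume that $0\in K$. Let $F(N)$ be the minimum of $\tr(GN^{-1}G)$ over feasible $W$. This function is convex and needs no queries. Substituting $p=N\bar u$ in \eqref{eq:sigma0} shows that \eqref{eq:dual} amounts to minimizing the convex function
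\[
J(N,p)=\tfrac12F(N)+\tfrac12\max_{u\text{ vertex of }K}\bigl(u^\top Nu-2p^\top u+p^\top N^{-1}p\bigr).
\]
One query gives its value and a subgradient.

The matrix $N'=(N^{-1}+\frac\epsilon dI)^{-1}+\epsilon I$ satisfies $N'^{-1}\preceq N^{-1}+\frac\epsilon dI$ and $N'\preceq N+\epsilon I$. Since $\tr G^2\le d$ and $\sigma_0(I)\le4$, replacing $N$ by $N'$ raises the objective of \eqref{eq:dual} by at most $5\epsilon/2$. We may therefore restrict attention to
\[
\epsilon I\preceq N\preceq(2d/\epsilon)I,\qquad\|p\|\le4d/\epsilon.
\]
On this convex body, $J$ is bounded by a polynomial in $d/\epsilon$. The center-of-gravity method minimizes a continuous convex function with values in $[-B,B]$ over a convex body in $\R^s$, to accuracy $\epsilon$, with $O(s\log(2B/\epsilon))$ values and subgradients \cite[Section~2.1]{Bubeck}. Here $s=O(d^2)$, and rescaling $\epsilon$ gives the claim.

(b) Let $\mathcal N=-\mathcal N$ be a finite subset of the unit sphere such that every unit vector is within $\min\{\delta,d^{-1/2}\}$ of $\mathcal N$. For nonempty $\mathcal V\subseteq\mathcal N$, the polytope $K_{\mathcal V}=\mathbf 1+\conv\mathcal V$ has vertex set $\mathbf 1+\mathcal V$ and lies in $\R^d_+$. Adding slack variables to its inequalities writes it as $S^\top P$ with $S^\top=(I\ \ 0)$ and $P$ bounded. So it is a valid instance.

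Let $Q_0$ be a uniformly random projector of rank $d-k$, and put
\[
\mathcal V=\{u\in\mathcal N:\|Q_0u\|^2\le(1+\delta)(d-k)/d\}.
\]
This set is symmetric. It is nonempty because $\mathcal N$ has a point within $d^{-1/2}$ of $\ker Q_0$. On $K_{\mathcal V}$, Proposition~\ref{prop:sandwich} gives
\begin{equation}\label{eq:yes}
Z(f\circ(I-Q_0))\le\sup_{C\in\cC_0}\sqrt{(d-k)\tr(Q_0C)}\le\sqrt{1+\delta}\,\frac{d-k}{\sqrt d}.
\end{equation}
By \cite[Lemma~2.2]{DG}, a fixed $u\in\mathcal N$ fails to lie in $\mathcal V$ with probability at most
\[
\exp\Bigl(\tfrac{d-k}2\bigl(\ln(1+\delta)-\delta\bigr)\Bigr)\le e^{-\delta^2(d-k)/12}.
\]

Fix the random bits of the algorithm and run it on $K_{\mathcal N}$. It receives at most $T$ vertices and returns $g$, with $g(0)=0$ and $g=g\circ\Pi$ for some $\Pi$ of rank at most $r$. Choose orthonormal $e_1,\dots,e_{d-r}\in\ker\Pi$ and points $u_i\in\mathcal N$ with $\|u_i-e_i\|\le\delta$. None of these objects depends on $Q_0$. So, with probability at least $1-(T+d)e^{-\delta^2(d-k)/12}$, all the vertices received lie in $\mathbf 1+\mathcal V$ and all the $u_i$ lie in $\mathcal V$.

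On this event, the run on $K_{\mathcal V}$ receives the same answers and returns the same $g$. Let $\xi$ be uniform on the points $\pm\sqrt{d-r}\,e_i$. Then $\xi\in\cD$ and $g(\xi)=0$, while the vertices $\mathbf 1\pm u_i$ show that
\[
f(\xi)\ge\mathbf 1^\top\xi+(1-\delta)\sqrt{d-r}.
\]
Thus $Z(g)\ge(1-\delta)\sqrt{d-r}$, and comparison with \eqref{eq:yes} gives the stated inequality. Averaging over the random bits yields one $Q_0$ for which it holds with the stated probability. \qed

\subsection{Proof of Proposition \ref{prop:sdp}}

It suffices to find $\hat\sigma$ with $\sigma_0\le\hat\sigma\le\rho^2\sigma_0$. Indeed, a feasible point of \eqref{eq:sdp} then gives a feasible point of \eqref{eq:dual} with no larger value. Lemma~\ref{lem:round} and the bound $Z_X(R_{\Pi_r})\le\Phi_0(I-\Pi_r)$, which needs no assumption on $X$, give the last claim. Conversely, if $(W,N)$ has value $v$ in \eqref{eq:dual}, then $(W,N/\rho)$ with $\Theta=\rho GN^{-1}G$ has value at most $\rho v$ in \eqref{eq:sdp}.

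(i) By \eqref{eq:sigma0}, for $N\succ0$,
\[
\sigma_0(N)=\min_{\gamma,t,p}\left\{\gamma:u^\top Nu-2p^\top u+t\le\gamma\text{ for all vertices }u,\ \begin{pmatrix}t&p^\top\\p&N\end{pmatrix}\succeq0\right\}.
\]

(ii) Put $H=B^\top NB$. By central symmetry, $\sigma_0(N)=\max_{s\in\{\pm1\}^\ell}s^\top Hs$. Take
\[
\hat\sigma(N)=\min\{\mathbf 1^\top\beta:\Diag(\beta)\succeq H\}.
\]
For $H\succeq0$, Nesterov's theorem \cite{Nesterov} states that this value lies between the maximum over signs and $\pi/2$ times that maximum.

(iii) Put $H=S_0NS_0^\top$. Let $a_1,\dots,a_J$, with $J=\ell(\ell+1)/2$, be the vectors $e_i/p_i$ and $(e_i-e_j)/\min\{\bar c_{ij},\bar c_{ji}\}$ for $i<j$, where $e_i$ are the coordinate vectors. Define
\[
U=\{u:|a_j^\top u|\le1\text{ for all }j\},\qquad\phi=\max_{u\in U}u^\top Hu.
\]
Since $P_0\subseteq\theta U$, we have $\sigma_0(N)\le\theta^2\phi$. If $u\in U$, then its positive and negative parts lie in $P_0$, and the uniform distribution on these two points has covariance $uu^\top/4$. Hence $\phi\le4\sigma_0(N)$.

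Now let
\[
\hat\phi=\min\Bigl\{\sum_j\beta_j:\beta\ge0,\ \sum_j\beta_ja_ja_j^\top\succeq H\Bigr\}\ge\phi.
\]
We bound $\hat\phi$ by the rounding argument of \cite{NRT}. The $a_j$ span $\R^\ell$, so semidefinite duality gives $\Xi\succeq0$ with $a_j^\top\Xi a_j\le1$ for all $j$ and $\langle H,\Xi\rangle=\hat\phi$. Write $\Xi=BB^\top$ with $B^\top HB$ diagonal, and let $s$ be a uniformly random sign vector. Then $(Bs)^\top H(Bs)=\hat\phi$ for every $s$, and Hoeffding's inequality gives
\[
\Pr(|a_j^\top Bs|>t)\le2e^{-t^2/2}.
\]
Whenever $t^2>2\ln(2J)$, some $s$ therefore has $Bs/t\in U$. Thus $\hat\phi\le2\ln(2J)\,\phi$, and $\hat\sigma=\theta^2\hat\phi$ satisfies
\[
\sigma_0\le\hat\sigma\le8\theta^2\ln(\ell^2+\ell)\,\sigma_0,
\]
as required. \qed

\end{document}
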